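\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\renewcommand{\theexample}{A.\arabic{example}}

\newcommand{\R}{\mathbb R}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{argmax}

\title{A short proof of the Basco--Dower feedback theorem,\\ in corrected form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
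\maketitle

\begin{abstract}
This paper revisits the theorem of Basco and Dower on infinite horizon control problems that have a compact state constraint and are linear-quadratic up to a diffeomorphism of the state space. The printed statement has two slips, one in the feedback gain and one in the boundary condition, and examples show that both must be corrected. The corrected theorem is proved in full, under a weaker boundary condition: if the finite horizon Riccati solutions converge and the limiting closed loop velocity lies in the contingent cone of the constraint set, then the Riccati feedback is optimal and the value function is explicit. The proof consists of one identity for the cost and one estimate for a distance. For nonnegative Lagrangians, the two-player game representation follows when the parameter is also a best reply to its own closed loop trajectory.
\end{abstract}

\section{Introduction}

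Without state constraints, the infinite horizon linear-quadratic regulator has been understood since Kalman's work (\cite{Kalman}; see also \cite{AM,BDDM,DPI}). A constraint generally destroys the quadratic form of the value function. The unconstrained regulator does remain optimal wherever its trajectories respect the constraint, a principle familiar from predictive control (\cite{SR}).

Basco and Dower (\cite{BD}) study the system
\begin{equation}\label{sys}
\begin{cases}
\xi'(s)=\nabla h(\xi(s))^{-1}\big(A(s)h(\xi(s))+B(s)u(s)\big) & s\in[t,\infty)\text{ a.e.}\\
\xi(t)=x
\end{cases}
\end{equation}
subject to $\xi(\cdot)\subset\Omega$, where $h$ is a diffeomorphism of $\R^n$ and $\Omega$ is an arbitrary compact set. Their Lagrangian is a supremum, over a parameter $\alpha$, of functions quadratic in $(h(\xi),u)$. As in the finite horizon work of Dower, McEneaney, and Cantoni (\cite{DMC}), the parameter is viewed as the action of a second player. The main theorem, \cite[Theorem~4.3]{BD}, solves the problem for a fixed $\alpha(\cdot)$. Under an inward pointing condition, it expresses the value and the optimal control through the limit $P^\alpha$ of the finite horizon Riccati solutions $P^\alpha_T$.

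The proof in \cite{BD}, the only one we know of, solves a constrained problem on each $[t,T]$ by means of a Hamilton--Jacobi equation and viability theory (\cite{FPR}). It then extracts a limit of the optimal trajectories using the Ascoli--Arzel\`a and Dunford--Pettis theorems and a diagonal argument. This route requires the trajectories generated by $P^\alpha_T$ to be feasible, although the hypothesis concerns only $P^\alpha$.

Here we let $T\to\infty$ along a fixed trajectory, before the constraint is considered. The outcome is an exact formula: the quadratic cost of any control equals $\ps{h(x)}{P^\alpha(t)h(x)}$ plus the squared deviation of that control from the feedback law. The value, optimality, and uniqueness are all read off from this formula once a single explicit trajectory is known to stay in $\Omega$, and that follows from the triangle inequality and Gronwall's lemma. No constrained finite horizon problem is solved and no subsequence is extracted. Nothing is quoted from regulator theory or viability theory.

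The devices themselves are classical. Completing the square, and passing to the limit in the Riccati equation by continuous dependence, go back to \cite{Kalman,AM}. The use of $P^\alpha_T$ for one inequality and $P^\alpha$ for the other is standard in the unconstrained theory (\cite{BDDM}). The tangency condition is Nagumo's (\cite{Nagumo}), and the nearest point estimate comes from the work of Bony and Brezis on invariant sets (\cite{Bony,Brezis,Redheffer}). Our contribution is the reduction of the theorem to these two computations, together with the correction of its statement.

The correction is needed because \cite[Theorem~4.3]{BD} is false as printed. Its gain lacks the inverse $R^{-1}$ of the control weight, and its boundary condition has the transposed inverse of $\nabla h$ in place of $\nabla h$. We prove the statement with these two slips repaired and with no added assumption (Remark~\ref{compare}).

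Section~\ref{prelim} fixes notation and Section~\ref{values} defines the value functions. Section~\ref{synthesis} contains the theorem, its corollary on the game, their proofs, and a converse. The counterexamples are in the Appendix.

\section{Preliminaries}\label{prelim}

Let $\R^+=[0,\infty)$, and let $\mathcal A$ be the set of measurable functions from $\R^+$ to $\R^+$. For a matrix $M$ we write $\|M\|$ for the operator norm, $M^\star$ for the transpose, and $M^{-\star}$ for $(M^\star)^{-1}$. If $R$ is symmetric and positive definite, $|u|_R^2\doteq\ps{u}{Ru}$.

A vector $v$ belongs to the \emph{contingent cone} $T_\Omega(y)$ of a closed set $\Omega\subset\R^n$ at $y\in\Omega$ if there are $\varepsilon_k\downarrow0$ and $y_k\in\Omega$ with $y_k=y+\varepsilon_kv+o(\varepsilon_k)$. At interior points $T_\Omega(y)=\R^n$.

Solutions of differential equations are locally absolutely continuous and satisfy the equation almost everywhere. We use the Cauchy--Lipschitz theorem in the following form (\cite[Section~I.5]{Hale}).

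\begin{proposition}[\cite{Hale}]\label{CL}
Let $F:\R^+\times\R^k\to\R^k$ be a polynomial in the second variable, with coefficients locally integrable in the first. Two solutions of $X'=F(s,X)$ on an interval coincide if they agree at one point. Given $(s_0,X_0)$, there is a neighborhood of $s_0$ in $\R^+$ on which the solution with $X(s_0)=Y$ exists for all $Y$ near $X_0$ and depends continuously on $Y$ in the uniform norm. If $F(s,\cdot)$ is affine, solutions exist on all of $\R^+$.
\end{proposition}

\section{Value functions}\label{values}

The data satisfy the following assumptions. They are those of \cite[Section~4]{BD}, where $R=\frac12I$.

\begin{hypothesis}\label{H}\
\begin{enumerate}
\item[(i)] $\Omega\subset\R^n$ is nonempty and compact, and $h:\R^n\to\R^n$ is a $C^1$ diffeomorphism;
\item[(ii)] $A:\R\to\R^{n\times n}$, $B:\R\to\R^{n\times m}$, and $a,b:\R\to\R^+$ are continuous;
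\item[(iii)] $R\in\R^{m\times m}$ is symmetric and positive definite, and $Q(s,\alpha)=(\frac12K(s)+a(\alpha))I$ with $K\in L^1(\R^+;\R^+)$.
\end{enumerate}
\end{hypothesis}

By the chain rule, $\xi$ solves \eqref{sys} if and only if $z=h(\xi)$ solves
\begin{equation}\label{lin}
z'=Az+Bu,\qquad z(t)=h(x),
\end{equation}
as noted in \cite[Remark~4.5]{BD}. Hence a measurable input $u$ has a trajectory exactly when $Bu$ is locally integrable, and the trajectory is then unique.

\begin{definition}
A \emph{control} at $(t,x)\in\R^+\times\R^n$ is a measurable function $u:[t,\infty)\to\R^m$ such that $Bu$ is locally integrable. Controls equal a.e.\ are identified. We write $z_u$ for the solution of \eqref{lin} and put $\xi_u\doteq h^{-1}(z_u)$. The control is \emph{feasible}, written $u\in\mathcal U(t,x)$, if $\xi_u(\cdot)\subset\Omega$.
\end{definition}

The running costs are
\[
\ell(s,\xi,u,\alpha)\doteq\ps{h(\xi)}{Q(s,\alpha)h(\xi)}+|u|_R^2-b(\alpha),
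\qquad
\mathscr L(s,\xi,u)\doteq\sup_{\alpha\ge0}\ell(s,\xi,u,\alpha).
\]
For $\alpha\in\mathcal A$ and $(t,x)\in\R^+\times\Omega$ set
\begin{align*}
J_\alpha(t,x,u)&\doteq\int_t^\infty\ell(s,\xi_u(s),u(s),\alpha(s))\,ds,
& W^\alpha(t,x)&\doteq\inf_{u\in\mathcal U(t,x)}J_\alpha(t,x,u),\\
J(t,x,u)&\doteq\int_t^\infty\mathscr L(s,\xi_u(s),u(s))\,ds,
& W(t,x)&\doteq\inf_{u\in\mathcal U(t,x)}J(t,x,u).
\end{align*}
Here $\int_t^\infty$ means $\lim_{T\to\infty}\int_t^T$, with infinite values allowed. An undefined cost counts as $+\infty$, and $\inf\emptyset=+\infty$. A feasible control attaining the infimum is \emph{optimal}, and $\dom W^\alpha$ is the set where $W^\alpha$ is finite.

\section{Optimal synthesis}\label{synthesis}

For $\alpha\in\mathcal A$ put $Q^\alpha(s)\doteq Q(s,\alpha(s))$ and consider the Riccati equation
\begin{equation}\label{ric}
-P'=A^\star P+PA-PBR^{-1}B^\star P+Q^\alpha .
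\end{equation}
As in \cite{BD}, $P^\alpha_T$ is its solution on $[0,T]$ with $P^\alpha_T(T)=0$, and $P^\alpha(s)\doteq\lim_{T\to\infty}P^\alpha_T(s)$. We say that $P^\alpha$ \emph{is defined} if these solutions exist for all $T>0$ and the limit exists in $\R^{n\times n}$ for all $s\ge0$. No other property of $P^\alpha$ is taken for granted. In this case we put
\[
\Gamma^\alpha\doteq A-BR^{-1}B^\star P^\alpha
\]
and, given $(t,x)$, let $\xi^\alpha$ be the solution on $[t,\infty)$ of
\begin{equation}\label{closed}
\xi'(s)=\nabla h(\xi(s))^{-1}\Gamma^\alpha(s)h(\xi(s)),\qquad \xi(t)=x.
\end{equation}
For $z=h(\xi)$ this reads $z'=\Gamma^\alpha z$, and $\Gamma^\alpha$ is continuous by Lemma~\ref{cost} below. So $\xi^\alpha$ exists, is unique, and is of class $C^1$.

\begin{theorem}\label{main}
Assume Hypothesis~\ref{H}. Let $\alpha\in\mathcal A$ be such that $P^\alpha$ is defined and
\begin{equation}\label{tan}
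\Gamma^\alpha(s)h(y)\in\nabla h(y)\,T_\Omega(y)\qquad\forall s\in\R^+,\ \forall y\in\partial\Omega .
\end{equation}
Then, for every $(t,x)\in\R^+\times\Omega$,
\begin{equation}\label{value}
W^\alpha(t,x)=\ps{h(x)}{P^\alpha(t)h(x)}-\int_t^\infty b(\alpha(s))\,ds,
\end{equation}
and the control
\begin{equation}\label{feedback}
u^\alpha(s)\doteq-R^{-1}B^\star(s)P^\alpha(s)h(\xi^\alpha(s)),\qquad s\ge t,
\end{equation}
is feasible and optimal. If $(t,x)\in\dom W^\alpha$, it is the only optimal control.
\end{theorem}

The counterpart of \cite[Corollary~4.4]{BD} is the following.

\begin{corollary}\label{game}
Assume Hypothesis~\ref{H} and, as in \cite{BD}, that $\mathscr L\ge0$. Let $(t,x)\in\R^+\times\Omega$, and let $\alpha^*\in\mathcal A$ satisfy the assumptions of Theorem~\ref{main} together with
\begin{equation}\label{reply}
\alpha^*(s)\in\argmax_{\beta\ge0}\big(a(\beta)|h(\xi^{\alpha^*}(s))|^2-b(\beta)\big)\qquad\text{for a.e. }s\ge t.
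\end{equation}
Then $u^{\alpha^*}$ is the only optimal control for $W$ at $(t,x)$, and
\[
W(t,x)=W^{\alpha^*}(t,x)=\sup_{\alpha\in\mathcal A}W^\alpha(t,x).
\]
\end{corollary}

\begin{remark}\label{compare}\
\begin{enumerate}
\item[(a)] In \cite[Theorem~4.3]{BD}, where $R=\frac12I$, the feedback is printed as $-B^\star P^\alpha h$, the closed loop matrix as $\tilde\Gamma^\alpha\doteq A-BB^\star P^\alpha$, and the hypothesis as
\begin{equation}\label{printed}
\tilde\Gamma^\alpha(s)h(y)\in\nabla h(y)^{-\star}\big(\inter T_\Omega(y)\big)\qquad\forall s\in\R^+,\ \forall y\in\partial\Omega.
\end{equation}
We have restored $R^{-1}$ and replaced $\nabla h^{-\star}$ by $\nabla h$. By Examples~\ref{ex1} and~\ref{ex2}, neither change can be omitted. Both agree with the arguments of \cite{BD}: the Hamiltonian in the proof of Lemma~4.7 there is minimized at $-R^{-1}B^\star P^\alpha_Th$, and Section~4.2 there tests the closed loop velocity, with the factor $\nabla h^{-1}$, against the normals to $\Omega$.
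\item[(b)] Condition \eqref{printed} involves $P^\alpha(s)$ for every $s\ge0$, so it too requires $P^\alpha$ to be defined. The remaining differences strengthen the corrected statement: $T_\Omega$ replaces its interior, $R$ is any symmetric positive definite matrix, and \eqref{value} holds on all of $\R^+\times\Omega$.
\end{enumerate}
\end{remark}

\subsection{Proofs}

We need two lemmas. The first does not involve the constraint, and the second does not involve the cost. For a control $u$ at $(t,x)$ and $t<T\le\infty$, let
\[
C_T(u)\doteq\int_t^T\big(\ps{z_u}{Q^\alpha z_u}+|u|_R^2\big)\,ds\in[0,\infty].
\]

\begin{lemma}\label{cost}
Assume Hypothesis~\ref{H} and that $P^\alpha$ is defined. Then $P^\alpha$ is continuous, and every control $u$ at $(t,x)\in\R^+\times\R^n$, feasible or not, satisfies
\begin{equation}\label{identity}
C_\infty(u)=\ps{h(x)}{P^\alpha(t)h(x)}+\int_t^\infty\big|u+R^{-1}B^\star P^\alpha z_u\big|_R^2\,ds .
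\end{equation}
\end{lemma}

\begin{proof}
Since \eqref{ric} has a solution on each $[0,T]$, $Q^\alpha$ is locally integrable and Proposition~\ref{CL} applies. By uniqueness, $P^\alpha_T$ equals its transpose. By continuous dependence, near any $s_0\ge0$ the functions $P^\alpha_T$ converge to the solution of \eqref{ric} with value $P^\alpha(s_0)$ at $s_0$. Thus $P^\alpha$ is also a symmetric solution of \eqref{ric}, and in particular it is continuous.

Let $P$ be either $P^\alpha_T$ or $P^\alpha$, and let $z=z_u$. By \eqref{lin} and \eqref{ric},
\[
\ps{z}{Q^\alpha z}+|u|_R^2+\frac{d}{ds}\ps{z}{Pz}=\big|u+R^{-1}B^\star Pz\big|_R^2\qquad\text{a.e. on }[t,T].
\]
As $\ps{z}{Pz}$ is absolutely continuous and the other terms are nonnegative, integration gives
\begin{equation}\label{square}
C_T(u)+\ps{z(T)}{P(T)z(T)}=\ps{h(x)}{P(t)h(x)}+\int_t^T\big|u+R^{-1}B^\star Pz\big|_R^2\,ds,
\end{equation}
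where both sides may be $+\infty$.

Take $P=P^\alpha_T$, so that the term at $T$ vanishes. Letting $T\to\infty$ and using Fatou's lemma, we get ``$\ge$'' in \eqref{identity}. Moreover, for the control generated by the linear feedback $u=-R^{-1}B^\star P^\alpha_Tz$, equation \eqref{square} reads $\ps{h(x)}{P^\alpha_T(t)h(x)}=C_T(u)\ge0$. Since $t$ and $h(x)$ are arbitrary, $P^\alpha$ is positive semidefinite at all times.

Now take $P=P^\alpha$. Dropping the nonnegative term at $T$ and letting $T\to\infty$, we get ``$\le$''.
\end{proof}

\begin{lemma}\label{stay}
Under the assumptions of Theorem~\ref{main}, $\xi^\alpha(\cdot)\subset\Omega$ for every $(t,x)\in\R^+\times\Omega$.
\end{lemma}

\begin{proof}
Let $z=h(\xi^\alpha)$, so that $z'=\Gamma^\alpha z$. The function $d(s)\doteq\min_{y\in\Omega}|z(s)-h(y)|$ is locally Lipschitz, and $d(t)=0$. Fix $s>t$ at which $d$ is differentiable, and let $y$ attain the minimum. By \eqref{tan}, which is automatic at interior points, there is $v\in T_\Omega(y)$ with $\nabla h(y)v=\Gamma^\alpha(s)h(y)$. Choose $\varepsilon_k\downarrow0$ and $y_k=y+\varepsilon_kv+o(\varepsilon_k)$ in $\Omega$. Then
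\begin{align*}
d(s+\varepsilon_k)\le|z(s+\varepsilon_k)-h(y_k)|
&=\big|(I+\varepsilon_k\Gamma^\alpha(s))(z(s)-h(y))\big|+o(\varepsilon_k)\\
&\le\big(1+\varepsilon_k\|\Gamma^\alpha(s)\|\big)\,d(s)+o(\varepsilon_k).
\end{align*}
Hence $d'\le\|\Gamma^\alpha\|\,d$ a.e., and $d\equiv0$ by Gronwall's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The trajectory of $u^\alpha$ is $\xi^\alpha$. So $u^\alpha$ is feasible by Lemma~\ref{stay}, and $C_\infty(u^\alpha)=\ps{h(x)}{P^\alpha(t)h(x)}<\infty$ by \eqref{identity}. Let $c\doteq\int_t^\infty b(\alpha(s))\,ds$.

If $c=\infty$, then $J_\alpha(t,x,u^\alpha)$ and both sides of \eqref{value} equal $-\infty$, and $(t,x)\notin\dom W^\alpha$.

If $c<\infty$, then $J_\alpha(t,x,u)=C_\infty(u)-c$ for every control $u$. By \eqref{identity} this is at least the right-hand side of \eqref{value}, with equality if and only if $u=-R^{-1}B^\star P^\alpha z_u$ a.e. The control $u^\alpha$ has this property. Any control with this property satisfies $z_u'=\Gamma^\alpha z_u$, so that $\xi_u=\xi^\alpha$ and $u=u^\alpha$.
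\end{proof}

\begin{proof}[Proof of Corollary~\ref{game}]
Write $u^*=u^{\alpha^*}$ and omit $(t,x)$. By \eqref{reply}, $\mathscr L$ and $\ell(\cdot,\cdot,\cdot,\alpha^*)$ agree a.e.\ along $(\xi^{\alpha^*},u^*)$. Hence Theorem~\ref{main} gives $0\le J(u^*)=J_{\alpha^*}(u^*)=W^{\alpha^*}<\infty$. In particular $\mathscr L$ is integrable along this pair and, by \eqref{value}, $b(\alpha^*(\cdot))$ is integrable on $[t,\infty)$. So the integrals $J_\alpha(u^*)$ and $J_{\alpha^*}(u)$ are defined for all $\alpha\in\mathcal A$ and $u\in\mathcal U(t,x)$. From $\ell\le\mathscr L$ and Theorem~\ref{main},
\[
W^\alpha\le J_\alpha(u^*)\le J(u^*)=W^{\alpha^*}\le J_{\alpha^*}(u)\le J(u),
\]
and $W^{\alpha^*}<J_{\alpha^*}(u)$ unless $u=u^*$. All the assertions follow.
\end{proof}

\subsection{A necessary condition}

Identity \eqref{identity} also shows that \eqref{tan} cannot be weakened.

\begin{proposition}\label{converse}
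Assume Hypothesis~\ref{H}, that $P^\alpha$ is defined, and that $b(\alpha(\cdot))\in L^1(\R^+)$. Then \eqref{value} holds at a point $(t,x)\in\R^+\times\Omega$ if and only if $\xi^\alpha(\cdot)\subset\Omega$, and in that case $\Gamma^\alpha(t)h(x)\in\nabla h(x)T_\Omega(x)$. Consequently, \eqref{value} holds on all of $\R^+\times\Omega$ if and only if \eqref{tan} does.
\end{proposition}

\begin{proof}
If $\xi^\alpha(\cdot)\subset\Omega$, the proof of Theorem~\ref{main} applies at $(t,x)$. Conversely, suppose that \eqref{value} holds at $(t,x)$, and let $u_j\in\mathcal U(t,x)$ be a minimizing sequence. By \eqref{identity}, $v_j\doteq u_j+R^{-1}B^\star P^\alpha z_{u_j}$ tends to $0$ in $L^2(t,\infty;\R^m)$. Since $z_{u_j}'=\Gamma^\alpha z_{u_j}+Bv_j$, variation of constants gives $z_{u_j}(s)\to h(\xi^\alpha(s))$ for each $s\ge t$. The set $h(\Omega)$ is closed, so $\xi^\alpha(\cdot)\subset\Omega$. The right derivative of $\xi^\alpha$ at $t$, which is $\nabla h(x)^{-1}\Gamma^\alpha(t)h(x)$, then lies in $T_\Omega(x)$. The last assertion follows from this and Theorem~\ref{main}.
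\end{proof}

\appendix
\section*{Appendix}

In both examples $n=m=2$, $K\equiv0$, $a\equiv\frac12$, $b\equiv0$, and $R=\frac12I$. Thus $Q^\alpha\equiv\frac12I$ for every $\alpha$, and \eqref{ric} becomes $-P'=A^\star P+PA-2PBB^\star P+\frac12I$.

\begin{example}[the gain]\label{ex1}
Let $h$ be the identity, so that $\nabla h=\nabla h^{-\star}$, and let
\[
A=\diag(0,-\tfrac12),\qquad B=\diag(1,0),\qquad\Omega=\{x:\ |x_1|\le4,\ |x_2-x_1|\le1\}.
\]
Then $P^\alpha_T(s)=\frac12\diag(\tanh(T-s),\,1-e^{s-T})$. Hence $P^\alpha=\frac12I$, $\tilde\Gamma^\alpha=-\frac12I$, and $\Gamma^\alpha=\diag(-1,-\frac12)$. Since $\Omega$ is convex and $0\in\inter\Omega$, condition \eqref{printed} holds. The printed feedback produces the trajectory $e^{(t-s)/2}x$, which stays in $\Omega$ and has cost $\frac12|x|^2+\frac18x_1^2$. Therefore $\dom W^\alpha=\R^+\times\Omega$.

At $x=(1,0)$ that cost is $\frac58$, whereas $\xi^\alpha(s)=(e^{t-s},0)$ stays in $\Omega$ and has cost $\frac12$. So the printed feedback is not optimal.

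At $x=(2,3)$ we have $T_\Omega(x)=\{v:\ v_2\le v_1\}$, which does not contain $\Gamma^\alpha x=(-2,-\frac32)$. By Proposition~\ref{converse}, the value formula \eqref{value} fails there.
\end{example}

\begin{example}[the Jacobian]\label{ex2}
Let $\Omega$ be the closed unit disc, and let
\[
h(x)=Hx,\qquad H=\diag(1,3),\qquad A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=I.
\]
Then $P^\alpha_T(s)=\frac12\tanh(T-s)I$. Hence $P^\alpha=\frac12I$, $\tilde\Gamma^\alpha=A-\frac12I$, and $\Gamma^\alpha=A-I$. For $|y|=1$ we have $T_\Omega(y)=\{v:\ps{v}{y}\le0\}$ and, for every $\lambda>0$,
\[
\ps{H^\star(A-\lambda I)Hy}{y}=-\lambda|Hy|^2<0 .
\]
So \eqref{printed} holds, and it still holds with $\Gamma^\alpha$ in place of $\tilde\Gamma^\alpha$. The feedback $u=-(A+I)h(\xi)$ produces the trajectory $e^{t-s}x$, which stays in $\Omega$ and has finite cost. Therefore $\dom W^\alpha=\R^+\times\Omega$.

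At $x=(1,1)/\sqrt2$, however,
\[
\ps{H^{-1}\Gamma^\alpha Hx}{x}=\tfrac83x_1x_2-|x|^2=\tfrac13>0 .
\]
By Proposition~\ref{converse}, \eqref{value} fails at this point. Correcting the gain alone is thus not enough.
\end{example}

\begin{thebibliography}{99}

\bibitem{AM}
B.~D.~O. Anderson and J.~B. Moore.
\newblock {\em Linear Optimal Control}.
\newblock Prentice-Hall, Englewood Cliffs, N.J., 1971.

\bibitem{BD}
V.~Basco and P.~M. Dower.
\newblock A two-player game representation for a class of infinite horizon control problems under state constraints.
\newblock arXiv:1912.08554, 2019.

\bibitem{BDDM}
A.~Bensoussan, G.~Da~Prato, M.~C. Delfour, and S.~K. Mitter.
\newblock {\em Representation and Control of Infinite Dimensional Systems}.
\newblock Birkh\"auser, Boston, second edition, 2007.

\bibitem{Bony}
J.-M. Bony.
\newblock Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es.
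\newblock {\em Ann. Inst. Fourier (Grenoble)}, 19(1):277--304, 1969.

\bibitem{Brezis}
H.~Brezis.
\newblock On a characterization of flow-invariant sets.
\newblock {\em Comm. Pure Appl. Math.}, 23(2):261--263, 1970.

\bibitem{DPI}
G.~Da~Prato and A.~Ichikawa.
\newblock Quadratic control for linear time-varying systems.
\newblock {\em SIAM J. Control Optim.}, 28(2):359--381, 1990.

\bibitem{DMC}
P.~M. Dower, W.~M. McEneaney, and M.~Cantoni.
\newblock Game representations for state constrained continuous time linear regulator problems.
\newblock arXiv:1904.05552, 2019.

\bibitem{FPR}
H.~Frankowska, S.~Plaskacz, and T.~Rze\.zuchowski.
\newblock Measurable viability theorems and the Hamilton--Jacobi--Bellman equation.
\newblock {\em J. Differential Equations}, 116(2):265--305, 1995.

\bibitem{Hale}
J.~K. Hale.
\newblock {\em Ordinary Differential Equations}.
\newblock Krieger, Huntington, N.Y., second edition, 1980.

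\bibitem{Kalman}
R.~E. Kalman.
\newblock Contributions to the theory of optimal control.
\newblock {\em Bol. Soc. Mat. Mexicana}, 5:102--119, 1960.

\bibitem{Nagumo}
M.~Nagumo.
\newblock \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen.
\newblock {\em Proc. Phys.-Math. Soc. Japan}, 24:551--559, 1942.

\bibitem{Redheffer}
R.~M. Redheffer.
\newblock The theorems of Bony and Brezis on flow-invariant sets.
\newblock {\em Amer. Math. Monthly}, 79:740--747, 1972.

\bibitem{SR}
P.~O.~M. Scokaert and J.~B. Rawlings.
\newblock Constrained linear quadratic regulation.
\newblock {\em IEEE Trans. Automat. Control}, 43(8):1163--1169, 1998.

\end{thebibliography}

\end{document}
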